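# A Short Analysis of Stochastic Constrained Contextual Bandits via the Peak of the Virtual Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Guo and Liu (2024) on LOE2D, their algorithm for stochastic constrained contextual bandits with online regression oracles. For horizon $T$ and oracle error $U$, the theorem bounds regret and constraint violation by $\tilde O(T^{3/4}U^{1/4})$, and also by $\tilde O(\sqrt{TU}/\varepsilon^2)$ under a Slater margin $\varepsilon$ unknown to the learner. It extends to knapsack constraints. The original proof analyzes the virtual queue separately for the two rates, and the second analysis needs a multi-step drift estimate and an exponential drift theorem. We obtain all the guarantees from one elementary bound on the peak of the queue, citing only Doob's $L^2$ inequality. With the algorithm and its parameters unchanged, the argument also improves $1/\varepsilon^2$ to $1/\varepsilon$, an improvement that Guo and Liu left open.

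## 1. Introduction

In stochastic constrained contextual bandits (CCB), each action produces a reward and a cost whose means depend on a random context. The learner seeks a large total reward while keeping the total cost nonpositive. Contextual bandits with knapsacks (CBwK) is the variant in which actions consume a budget and play ends when it runs out. Han et al. (2023) and Slivkins et al. (2023) developed primal-dual methods for these problems based on regression oracles. Guo and Liu (2024) then showed that one algorithm, LOE2D, handles CCB with and without Slater's condition, as well as CBwK, and needs no knowledge of the Slater margin.

The difficult part of their proof is to control the virtual queue, which serves as the dual variable. An oracle can be badly wrong in any given round, so even a long queue may drift upward. Guo and Liu recover a negative drift by averaging over windows of $K=\Theta(\sqrt{TU}/\varepsilon)$ rounds. They then apply a drift theorem of Yu et al. (2017), which returns a bound of order $K/\varepsilon$. The case without a margin needs a separate argument. This suggests a question:

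*Can one elementary estimate of the queue give all the guarantees of LOE2D?*

We show that it can, because negative drift is unnecessary. The upward drift caused by exploration and oracle error, summed over the whole horizon, is only $\tilde O(\sqrt{TU})$. This is within the bound we want, so it can be added to the queue bound directly. Our contributions are as follows.

- **Simpler Analysis:** We follow the queue from its last visit below a level $\theta$ to its peak (Lemma 5). Two choices of $\theta$ give the two rates. The violation, the regret, and the loss from stopping early are each bounded by the peak in a few lines. Sections 4.1–4.4 contain the entire proof, and Table 1 compares it with the original.
- **Sharper Guarantee:** Under Slater's condition we obtain $\tilde O(\min\{\sqrt{TU}/\varepsilon,\,T^{3/4}U^{1/4}\})$ for every $\varepsilon>0$. For CBwK we make explicit the role of the ratio between optimal reward and budget, which Guo and Liu treat as a constant.

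**Table 1:** The two analyses of LOE2D.

| | Guo and Liu (2024) | This paper |
|---|---|---|
| Queue bound without a margin | Second-moment estimate | Lemma 5 with $\theta\approx T^{3/4}U^{1/4}$ |
| Queue bound with a margin | $K$-step drift of $Q_t^2$, conversion to a drift of $Q_t$, exponential tail bound | Lemma 5 with $\theta\approx\sqrt{TU}/\varepsilon$ |
| Cited tool | Multi-step drift theorem | Doob's $L^2$ inequality |
| Rate with a margin | $\tilde O(\sqrt{TU}/\varepsilon^2)$ | $\tilde O(\sqrt{TU}/\varepsilon)$ |

### Related works

**Contextual Bandits:** Inverse gap weighting is due to Abe and Long (1999). Foster and Rakhlin (2020) used it in SquareCB to reduce contextual bandits to online regression. Our Lemma 4 is their one-round inequality (see also Foster and Rakhlin, 2023, Proposition 9), applied to a normalized Lagrangian. It is essentially the one-round lemma of Guo and Liu (2024), and we prove it in full.

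**Constrained Contextual Bandits:** We know of no other proof of the theorem for LOE2D. The closest simplification is by Sarkar and Sinha (2026), who also allow adversarial contexts. They change the exploration parameter to depend on the whole history of the queue, and obtain the $T^{3/4}$ rate by solving a quadratic inequality for its summed second moments. Their results concern that modified algorithm and do not cover hard stopping. Guo et al. (2025) and Ben Yahmed (2026) obtain $\tilde O(\sqrt T)$ bounds without Slater's condition, using different algorithms and stronger oracles that supply optimistic estimates. Guo and Liu (2025) treat CBwK with small budgets.

**Bounds on Queues and Dual Variables:** Decomposing a path at its last visit below a level is a classical device (Loynes, 1962; Pemantle and Rosenthal, 1999). The nearest arguments in online learning are the self-bounding lemmas of Castiglioni et al. (2024) and Bernasconi et al. (2024). They bound the dual variables under an unknown positive margin by combining primal and dual regret guarantees on time intervals. The latter paper also covers regression oracles. Our argument needs no interval regret guarantees and includes margin zero. Aggarwal (2026) uses Doob's inequality for window sums of noisy constraint values, as we do. Our contribution is the observation that these standard tools replace both queue analyses of LOE2D. The passage from a queue bound to regret follows the drift-plus-penalty method (Neely, 2010) and Guo and Liu (2024).

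## 2. Problem Formulation

We use the model of Guo and Liu (2024).

**Stochastic Constrained Contextual Bandits:** There are $A$ actions and $T\ge3$ rounds. The triples $(x_t,r_t(\cdot),c_t(\cdot))$ of context, rewards and costs are i.i.d., with $r_t(a)\in[0,F]$, $c_t(a)\in[-G,G]$ and $F,G\ge1$. In round $t$ the learner sees $x_t$, draws an action $a_t$, and observes $r_t:=r_t(a_t)$ and $c_t:=c_t(a_t)$.

**Assumption 1** *The means $f(x,a)=\mathbb E[r_t(a)\mid x_t=x]$ and $g(x,a)=\mathbb E[c_t(a)\mid x_t=x]$ belong to given classes $\mathcal F$ and $\mathcal G$.*

**Regret and Constraint Violation:** A policy $\pi$ assigns a distribution over actions to each context. Write $f(\pi)$ and $g(\pi)$ for its mean reward and cost, averaged over both context and action. Let $\pi^*$ maximize $f(\pi)$ subject to $g(\pi)\le0$, and put $\nu^*=f(\pi^*)$. The performance measures are

$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^T r_t,\qquad \mathcal V(T)=\mathbb E\sum_{t=1}^T c_t .$$

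**Knapsack Constraints:** In CBwK there is a budget $B=bT>0$, and round $t$ consumes an amount $k_t\ge0$. The cost is $c_t=k_t-b$. Play ends at the first round $\tau$ with $\sum_{t\le\tau}k_t\ge B$, or at $\tau=T$ if there is none. The regret is $\mathcal R(T)=T\nu^*-\mathbb E\sum_{t\le\tau}r_t$.

**Online Regression Oracles:** Before round $t$, two oracles use the past observations to produce estimates $\hat f_t$ and $\hat g_t$.

**Assumption 2** *For any rule for choosing actions, with probability at least $1-T^{-2}$,*

$$\sum_{t=1}^T(\hat f_t-f)^2(x_t,a_t)\le U\quad\text{and}\quad\sum_{t=1}^T(\hat g_t-g)^2(x_t,a_t)\le U .$$

We adopt two usual conventions. First, $U\ge1$. Second, $\hat f_t$ and $\hat g_t$ take values in $[0,F]$ and $[-G,G]$; clipping to these ranges can only reduce the errors. These conventions are implicit in the original proof, which absorbs a term of order $\sqrt{T/U}$ into $\sqrt{TU}$ and uses Assumption 2 inside expectations.

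The notation $\tilde O$ hides powers of $\log T$ and constants depending only on $A,F,G$.

## 3. Lyapunov Optimization Based Estimation to Decision

We recall the algorithm with its original parameters.

> **LOE2D (Guo and Liu, 2024).** Set $Q_1=0$, $V=\sqrt{TU\log T}$ and $\gamma=A\sqrt{T/U}$. In round $t$:
>
> - **Index.** Put $\beta_t=V/(V+Q_t)$ and $\hat L_t(a)=\hat f_t(x_t,a)-\frac{Q_t}{V}\hat g_t(x_t,a)$.
> - **Decision.** Draw $a_t$ from
> $$\pi_t(a)=\frac1{\eta_t+2\gamma\beta_t\big(\max_{a'}\hat L_t(a')-\hat L_t(a)\big)},\tag{1}$$
> where $\eta_t>0$ makes the probabilities sum to one.
> - **Update.** Pass $r_t$ and $c_t$ to the oracles, and set
> $$Q_{t+1}=\max(Q_t+c_t,\,0).\tag{2}$$

The product $\beta_t\hat L_t=\beta_t\hat f_t-(1-\beta_t)\hat g_t$ is a convex combination of $\hat f_t$ and $-\hat g_t$. Thus (1) is the SquareCB rule with a fixed parameter $\gamma$, applied to a score whose estimation error does not grow with the queue.

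## 4. Theoretical Results

The faster rate uses Slater's condition. We do not need the restriction $\varepsilon\ge4\sqrt{U/T}$ of the original statement.

**Assumption 3** *Some policy $\pi_0$ satisfies $g(\pi_0)\le-\varepsilon$, where $\varepsilon>0$.*

**Theorem 1** *Let Assumptions 1 and 2 hold. LOE2D has the following guarantees.*

*(i) Both $\mathcal R(T)$ and $\mathcal V(T)$ are at most $\tilde O(T^{3/4}U^{1/4})$.*

*(ii) Under Assumption 3, both are at most $\tilde O\big(\min\{\sqrt{TU}/\varepsilon,\;T^{3/4}U^{1/4}\}\big)$.*

*(iii) For CBwK under Assumption 3,*

$$\mathcal R(T)\le\Big(1+\frac{\nu^*}{b}\Big)\,\tilde O\big(\min\{\sqrt{TU}/\varepsilon,\;T^{3/4}U^{1/4}\}\big).$$

In CBwK, the usual null action, which consumes nothing, gives Assumption 3 with $\varepsilon=b$.

**Remark 2** *This implies Theorem 1 of Guo and Liu (2024). Since $\varepsilon\le G$, we have $1/\varepsilon\le G/\varepsilon^2$, so (i) and (ii) give their CCB bounds. For CBwK they take $\nu^*=O(b)$ (see their Section 4.4 and Appendix E), and then (iii) gives their bound.*

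**Remark 3** *The condition $\nu^*=O(b)$ appears in their proof but not in their theorem statement. The $\sqrt{TU}/\varepsilon^2$ bound for CBwK holds without it: nonnegative consumption forces $\varepsilon\le b$, so $1+\nu^*/b\le(F+G)/\varepsilon$ in (iii). The $T^{3/4}U^{1/4}$ bound for CBwK is false if the condition is dropped, as Appendix A shows.*

### 4.1. A One-Round Lemma

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $x_t$. This information determines $Q_t$, $\hat f_t$ and $\hat g_t$. Define the price of exploration and estimation in round $t$, and its total, by

$$w_t=\frac{A}{2\gamma}+\frac\gamma2\Big[(\hat f_t-f)^2+(\hat g_t-g)^2\Big](x_t,a_t),\qquad S=\sum_{t=1}^Tw_t .$$

**Lemma 4** *For every policy $\pi$ and every round $t$,*

$$V\big(f(\pi)-\mathbb E_tr_t\big)+Q_t\big(\mathbb E_tc_t-g(\pi)\big)\le(V+Q_t)\,\mathbb E_tw_t.\tag{3}$$

**Proof** Fix the past and $x_t$, and suppress the context. Write $p=\pi_t$, $q=\pi(x_t)$, and

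$$\ell=\beta_tf-(1-\beta_t)g,\qquad \hat\ell=\beta_t\hat f_t-(1-\beta_t)\hat g_t .$$

By (1), $\hat\ell(a)+1/(2\gamma p(a))$ does not depend on $a$. This fact and the AM–GM inequality give, respectively,

$$\sum_a(q-p)\hat\ell=\frac1{2\gamma}\Big(A-\sum_a\frac qp\Big),\qquad
\sum_a(q-p)(\ell-\hat\ell)\le\frac1{2\gamma}\sum_a\frac{(q-p)^2}{p}+\frac\gamma2\sum_ap\,(\ell-\hat\ell)^2 .$$

Add the two relations and use $\sum_a(q-p)^2/p=\sum_aq^2/p-1\le\sum_aq/p$ to get

$$\sum_a(q-p)\ell\le\frac A{2\gamma}+\frac\gamma2\sum_ap\,(\ell-\hat\ell)^2 .$$

By convexity, $(\ell-\hat\ell)^2\le(\hat f_t-f)^2+(\hat g_t-g)^2$. Average over $x_t$ and multiply by $V+Q_t$. Since $(V+Q_t)\ell=Vf-Q_tg$, the result is (3). ∎

Next we record what Assumption 2 says about $S$. Let $\mathcal E$ be the event that its error bounds fail, and put

$$C=A(F^2+4G^2),\qquad Q_{\max}=\max_{t\le T+1}Q_t .$$

Outside $\mathcal E$ we have $S\le(\frac12+A)\sqrt{TU}\le CV$. Since $\gamma\le AV$, we always have $S\le\frac12V+\frac12CVT$. Hence $S\le CV(1+T\mathbf 1_{\mathcal E})$. Using $\mathbb P(\mathcal E)\le T^{-2}$ and $Q_{\max}\le GT$, we obtain

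$$\mathbb ES\le2CV,\qquad \mathbb E[Q_{\max}S]\le CV\big(\mathbb EQ_{\max}+G\big).\tag{4}$$

### 4.2. Constraint Violation Bound

The next lemma is our only estimate of the queue. Its hypothesis always holds with $\varepsilon=0$ and $\pi_0=\pi^*$.

**Lemma 5** *Suppose $g(\pi_0)\le-\varepsilon$ for some policy $\pi_0$ and some $\varepsilon\ge0$. For every $\theta\ge V$,*

$$\mathbb EQ_{\max}\le\theta+T\Big(\frac{FV}\theta-\varepsilon\Big)_++2\,\mathbb ES+5G\sqrt T .$$

**Proof** When $Q_t>\theta$, apply (3) to $\pi_0$ and divide by $Q_t$. Since rewards lie in $[0,F]$ and $V+Q_t\le2Q_t$,

$$\mathbb E_tc_t\le d_t:=\Big(\frac{FV}\theta-\varepsilon\Big)_++2\,\mathbb E_tw_t\qquad\text{whenever }Q_t>\theta.\tag{5}$$

Note that $d_t\ge0$ in every round. Define the martingale $M_m=\sum_{t\le m}(c_t-\mathbb E_tc_t)$.

Fix a sample path with $Q_{\max}>\theta$, and choose $n$ with $Q_n=Q_{\max}$. Let $s$ be the last time before $n$ with $Q_s\le\theta$; it exists because $Q_1=0$. The values $Q_{s+1},\dots,Q_n$ all exceed $\theta$, so none of them was truncated in (2). By (5),

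$$Q_{\max}=Q_s+c_s+\sum_{s<t<n}\mathbb E_tc_t+(M_{n-1}-M_s)\le\theta+G+\sum_{t=1}^Td_t+2\max_{m\le T}|M_m|.\tag{6}$$

The final bound no longer involves $s$ or $n$, and it holds trivially on paths with $Q_{\max}\le\theta$.

Doob's inequality (Doob, 1953) states that $\mathbb E\max_{m\le T}M_m^2\le4\,\mathbb EM_T^2$ for every square-integrable martingale. Here $\mathbb EM_T^2\le G^2T$, so $\mathbb E\max_{m\le T}|M_m|\le2G\sqrt T$. Taking expectations in (6) proves the lemma. ∎

Choose $\theta=V+\sqrt{FVT}$ or, when $\varepsilon>0$, choose $\theta=V+FV/\varepsilon$. By (4), $\sqrt T\le V$ and $1+5G\le2C$,

$$\mathbb EQ_{\max}\le6CV+\min\Big\{\frac{FV}\varepsilon,\;2\sqrt{FVT}\Big\}=\tilde O\Big(\min\Big\{\frac{\sqrt{TU}}\varepsilon,\;T^{3/4}U^{1/4}\Big\}\Big),\tag{7}$$

where $1/0=\infty$. To absorb the term of order $V$ we used $\varepsilon\le G$ and $U\le T$. We may assume the latter, since otherwise Theorem 1 follows from $\mathcal R(T)\le FT$ and $\mathcal V(T)\le GT$.

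By (2), $c_t\le Q_{t+1}-Q_t$, and therefore

$$\sum_{t\le n}c_t\le Q_{\max}\qquad\text{for all }n\le T.\tag{8}$$

So $\mathcal V(T)\le\mathbb EQ_{\max}$, and (7) proves the violation bounds in (i) and (ii).

### 4.3. Regret Bound

Let $\tau\le T$ be any stopping time, so that the event $\{t\le\tau\}$ is determined before round $t$. Summing $Q_{t+1}^2\le Q_t^2+2Q_tc_t+G^2$ gives $-\sum_{t\le\tau}Q_tc_t\le G^2T/2$.

Apply (3) to $\pi^*$ and use $g(\pi^*)\le0$. Multiply by $\mathbf 1\{t\le\tau\}$, take expectations, and sum over $t$:

$$V\,\mathbb E\sum_{t\le\tau}(\nu^*-r_t)\le\mathbb E\sum_{t\le\tau}\big[(V+Q_t)w_t-Q_tc_t\big]\le V\,\mathbb ES+\mathbb E[Q_{\max}S]+\frac{G^2T}2 .$$

Divide by $V$, and use (4) and $T\le V^2$:

$$\mathbb E\sum_{t\le\tau}(\nu^*-r_t)\le C\big(3V+G+\mathbb EQ_{\max}\big).\tag{9}$$

With $\tau=T$, (7) and (9) prove the regret bounds in (i) and (ii).

### 4.4. LOE2D for CBwK

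Now let $\tau$ be the round in which play ends. For the analysis, let LOE2D continue to round $T$. This changes nothing up to round $\tau$, and (7)–(9) apply to the continued run. If $\tau<T$, the budget has been spent, so (8) gives

$$b(T-\tau)\le\sum_{t\le\tau}(k_t-b)\le Q_{\max}.$$

The bound $b(T-\tau)\le Q_{\max}$ also holds when $\tau=T$. Hence, by (9),

$$\mathcal R(T)=\mathbb E\sum_{t\le\tau}(\nu^*-r_t)+\nu^*\,\mathbb E[T-\tau]\le C(3V+G)+\Big(C+\frac{\nu^*}b\Big)\mathbb EQ_{\max}.$$

Together with (7), this proves (iii) and completes the proof of Theorem 1. ∎

## 5. Conclusion

All the guarantees of LOE2D follow from the SquareCB inequality and one bound on the expected peak of the virtual queue. Charging the oracle error once over the whole horizon removes the multi-step drift analysis and saves a factor $1/\varepsilon$. The resulting CCB rate coincides with the lower bound conjectured by Guo and Liu (2024, Remark 2). We do not address that conjecture here.

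## References

Naoki Abe and Philip M. Long. Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*, 1999.

Vaneet Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

Ahmed Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

Martino Bernasconi, Matteo Castiglioni, and Andrea Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

Matteo Castiglioni, Andrea Celli, and Christian Kroer. Online learning under budget and ROI constraints via weak adaptivity. In *International Conference on Machine Learning*, 2024.

Joseph L. Doob. *Stochastic Processes*. Wiley, 1953.

Dylan J. Foster and Alexander Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *International Conference on Machine Learning*, 2020.

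Dylan J. Foster and Alexander Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

Hengquan Guo and Xin Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. In *Conference on Learning Theory*, PMLR 247:2204–2231, 2024.

Hengquan Guo and Xin Liu. On stochastic contextual bandits with knapsacks in small budget regime. In *International Conference on Learning Representations*, 2025.

Hengquan Guo, Lingkai Zu, and Xin Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. In *International Conference on Machine Learning*, PMLR 267:21252–21276, 2025.

Yuxuan Han, Jialin Zeng, Yang Wang, Yang Xiang, and Jiheng Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. In *International Conference on Artificial Intelligence and Statistics*, 2023.

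Robert M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

Michael J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

Robin Pemantle and Jeffrey S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 82, 1999.

Dhruv Sarkar and Abhishek Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

Aleksandrs Slivkins, Karthik Abinav Sankararaman, and Dylan J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. In *Conference on Learning Theory*, 2023.

Hao Yu, Michael J. Neely, and Xiaohan Wei. Online convex optimization with stochastic constraints. In *Advances in Neural Information Processing Systems*, 2017.

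## Appendix A. Proof of the Last Claim in Remark 3

This appendix is not used in the proof of Theorem 1. It shows that the factor $1+\nu^*/b$ in part (iii) cannot be deleted.

**Proposition 6** *For every $T\ge8^6$ there is a CBwK instance with $A=3$ and $F=G=U=1$ that satisfies Assumptions 1–3 with $\varepsilon\ge4\sqrt{U/T}$, and on which LOE2D has regret at least $T/4-2T^{2/3}-1$.*

**Proof** Take a single context, exact oracles, and $b=T^{-1/3}$. Actions $0,1,2$ have deterministic (reward, consumption) pairs

$$(0,0),\qquad(3/4,\;b),\qquad(1,\;2b).$$

Action 0 gives the margin $\varepsilon=b\ge4/\sqrt T$. Action 1 is feasible, so $\nu^*\ge3/4$.

Every cost is at most $b$, so $Q_t\le bT$. Since $V\ge\sqrt T$, we get $Q_t/V\le T^{1/6}$ and $bQ_t/V\le T^{-1/6}\le1/8$. The indices of the three actions are $bQ_t/V$, $3/4$ and $1-bQ_t/V$. Thus action 2 always has the largest index, and it leads action 1 by at least $1/8$. By (1),

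$$\pi_t(1)\le\frac4{\gamma\beta_t}\le\frac{4(1+T^{1/6})}{3\sqrt T}\le2T^{-1/3}.$$

Action 1 therefore contributes at most $2T^{2/3}$ to the expected reward. The budget allows at most $T/2+1$ plays of action 2, and action 0 earns nothing. Subtracting these rewards from $T\nu^*\ge3T/4$ proves the claim. ∎
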